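\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\TF}{\mathcal T_{\mathcal F,\beta}}
\newcommand{\QF}{Q^\pi_{\mathcal F,\beta}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hw}{\widehat w}
\newcommand{\gb}{\bar\gamma_\beta}
\newcommand{\gs}{\gamma_{\beta,\star}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\ebell}{\varepsilon_{\mathrm{Bell}}}
\newcommand{\estat}{\varepsilon_{\mathrm{stat}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\title{Occupancy-Weighted Fitted \(Q\)-Evaluation\\
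without Local Maximal Inequalities via Symmetric Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted \(Q\)-evaluation (FQE) is stable without Bellman completeness when its
regressions are weighted by the occupancy ratio of the target policy. Van der
Laan and Kallus proved a finite-sample bound for this method that allows
estimated weights and a misspecified function class. Their proof imports two
local maximal inequalities, one of which rests on Talagrand's concentration
inequality. We give a short, self-contained proof of the full theorem that
needs neither. The empirical and population regressions each satisfy a
Pythagorean inequality. Adding the two produces a quadratic offset that is
symmetric in the empirical and population measures. One symmetrization and one
chaining sum then control all Bellman regressions at once. The resulting bound
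has explicit constants and holds simultaneously over all iterations.
\end{abstract}

\section{Introduction}

Fitted \(Q\)-evaluation estimates the value function of a policy by solving a
sequence of least-squares problems, each with responses built from the previous
fit. Its classical analysis requires the function class to be nearly closed
under the Bellman operator \citep{munos2008}. \citet{vdlk2025} remove this
requirement by weighting the regressions with an estimated occupancy ratio.
Their main result (their Theorem~1) bounds the error of the \(K\)th iterate. It
shows that weight error is damped when the class is either nearly Bellman
complete or nearly contains the true value function.

The difficult part of that theorem is a fast rate for a single weighted
regression. The regression is misspecified, and both its responses and its
population target depend on the sample through earlier iterates. The original
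proof obtains the rate by localization. It passes to a star-shaped hull, bounds
the local Rademacher complexity of the hull by the maximal inequality of
\citet{vdvw2011}, and applies a localized deviation inequality from
\citet{foster2023}. The first cited result requires chaining at a random radius
and a further argument to control that radius. The second requires Talagrand's
concentration inequality and a peeling argument.

We show that this localization is unnecessary. Let \(f\) be the empirical fit,
\(g\) the population fit, and \(\ell\) the difference of their squared losses,
weighted by \(\hw\). Write \(P_n\) and \(P_0\) for the empirical and population
measures. If the weights are exact, convexity gives both
\(-P_n\ell\ge P_n[\hw(f-g)^2]\) and \(P_0\ell\ge P_0[\hw(f-g)^2]\), so
\begin{equation}
\label{eq:idea}
(P_0-P_n)\ell\ \ge\ (P_0+P_n)[\hw(f-g)^2].
\end{equation}
When \(P_0\) is replaced by an independent copy of the sample, the right side is
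unchanged by exchanging observations between the two samples. It therefore
survives symmetrization, and afterwards it pays for the variance of the random
signs. At no point must an empirical norm be compared with a population norm.
Estimated weights add one term to \eqref{eq:idea}, which Cauchy--Schwarz
controls.

\begin{enumerate}
\item \textbf{An elementary one-step bound.}
We derive the regression bound from \eqref{eq:idea} and an exponential
inequality that we prove from Jensen's inequality and
\(\cosh x\le e^{x^2/2}\). The argument uses no concentration theorem for
suprema, Rademacher contraction principle, peeling, or star-shaped hull.

\item \textbf{The full finite-sample guarantee.}
A single population inequality controls both the approximation error and the
Bellman projection residual. With the one-step bound, it gives the theorem of
\citet{vdlk2025} under the original conditions, with explicit constants and
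without the \(\log K\) term.
\end{enumerate}

\subsection{Related Work}

\paragraph{Weighted fitted iteration.}
Contraction of the projected Bellman operator in an on-policy norm goes back to
\citet{tsitsiklis1997}. The estimator, conditions, and theorem considered here
are due to \citet{vdlk2025}. We also take from their proof the pairing of weight
error with the projection residual, and the absorption of that product into the
contraction. Their companion paper develops an estimator of the weights
\citep{vdlk2026}, and \citet{vdl2026} gives a general account of the
localization approach. We know of no other proof of the theorem.

\paragraph{Offset processes.}
Negative quadratic offsets as a substitute for localization come from
\citet{rakhlin2014} and \citet{liang2015}. The latter paper is the closest to
our method. It uses the empirical Pythagorean inequality, observes that a
symmetric offset survives symmetrization, and chains the resulting process. It
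obtains the symmetry by splitting off a separate quadratic process, which is
handled by the contraction principle in expectation and by a lower isometry
assumption in probability. \citet{lecue2014}, \citet{vijaykumar2021}, and
\citet{kanade2022} symmetrize exponential moments and then apply the contraction
principle. As we do, \citet{vijaykumar2021} expresses the offset through loss
differences. \citet{kanade2022} describe the empirical and population curvature
conditions as dual to each other. We use both conditions together, which makes
the offset symmetric from the start. We also let the responses and the
comparator vary, as FQE requires.

\paragraph{Symmetrization and chaining.}
Chaining under an entropy integral is due to \citet{dudley1967}.
\citet{panchenko2003} uses symmetrization to bound empirical processes
normalized by the sum of the variance and the sample variance.
\citet{balazs2016} start a chain with an exponential moment bound, in a fixed
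metric for which the loss is pointwise Lipschitz. Our Lemma~\ref{lem:offset} is
a variation on these techniques and those of the preceding paragraph. The
contribution is the reduction of the FQE theorem to an inequality of this kind
that can be proved directly.

\subsection{Preliminaries}

We follow the notation of \citet{vdlk2025}. The Markov decision process has
state space \(\mathcal S\), finitely many actions, kernel \(P\), mean reward
\(r_0\), and discount \(\gamma\in[0,1)\). For the target policy \(\pi\), put
\[
(\pi Q)(s):=\sum_a\pi(a\mid s)Q(s,a),
\quad
(P_\pi Q)(s,a):=\int(\pi Q)(s')\,P(ds'\mid s,a),
\quad
\T Q:=r_0+\gamma P_\pi Q.
\]
The estimand is the fixed point \(Q^\pi\) of \(\T\). Each observation
\(O_i=(S_i,A_i,R_i,S_i')\), \(1\le i\le n\), has \((S_i,A_i)\sim\nu_b\). Given
\((S_i,A_i)\), the reward \(R_i\) has mean \(r_0(S_i,A_i)\) and \(S_i'\) has law
\(P(\cdot\mid S_i,A_i)\). Let \(P_n\) be the empirical measure of the
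observations and \(P_0\) the average of their laws. Data-dependent functions are
held fixed under \(P_0\). As usual, suprema over function classes are taken to
be measurable.

For a class \(\cH\), let \(N(\varepsilon,\cH)\) be the supremum, over finitely
supported probability measures \(\mathsf Q\), of the number of
\(L^2(\mathsf Q)\) balls of radius \(\varepsilon\) needed to cover \(\cH\). The
centers need not lie in \(\cH\). The uniform entropy integral is
\[
\J(\delta,\cH):=\int_0^\delta\sqrt{\log N(\varepsilon,\cH)}\,d\varepsilon.
\]

\section{Occupancy-Weighted FQE}

\subsection{Population Geometry}

Let \(\xi_{\pi,b}\) be the law of a state drawn from \(\nu_b\) and an action
drawn from \(\pi\). The occupancy with discount \(\beta\) is
\(d_\beta:=(1-\beta)\sum_{t\ge0}\beta^t\xi_{\pi,b}P_\pi^t\). Throughout,
\(\|\cdot\|\) is the norm of \(L^2(d_\beta)\) and \(\F\) is the fitted class.

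\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,series=cond]
\item \label{c:discount}
\textbf{Discount.} We have \(\gamma^2<\beta<1\) and \(\|r_0\|<\infty\).
\item \label{c:convex}
\textbf{Convexity.} As a subset of \(L^2(d_\beta)\), \(\F\) is nonempty, closed,
and convex.
\end{enumerate}

By the Hilbert projection theorem \citep{bauschke2011}, every
\(h\in L^2(d_\beta)\) has a unique nearest point \(\Pi h\) in \(\F\), of which
we fix a version belonging to \(\F\). The map \(\Pi\) is \(1\)-Lipschitz, and
\begin{equation}
\label{eq:projection}
\E_{d_\beta}[(f-\Pi h)(h-\Pi h)]\le0
\qquad\text{for all }f\in\F.
\end{equation}
Set \(\TF:=\Pi\T\), \(\gb:=\gamma/\sqrt\beta<1\), and
\(\eapp:=\inf_{f\in\F}\|f-Q^\pi\|\).

\begin{lemma}[Population error and projection residual]
\label{lem:population}
Under Conditions~\ref{c:discount}--\ref{c:convex}, every \(Q\in\F\) satisfies
\begin{equation}
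\label{eq:population}
\max\bigl\{\|\TF Q-Q^\pi\|,\ \|\T Q-\TF Q\|\bigr\}
\le\gb\|Q-Q^\pi\|+\eapp.
\end{equation}
Moreover, \(\TF\) has a unique fixed point \(\QF\), and
\(\|\QF-Q^\pi\|\le\eapp/(1-\gb)\).
\end{lemma}

\subsection{Empirical Iteration}

Suppose that \(d_\beta\) has density \(w_\beta\) with respect to \(\nu_b\), and
let \(\hw_\beta\) estimate this density. Write \(Y_Q:=R+\gamma(\pi Q)(S')\). A
\emph{fitted update} of \(Q\) is any element of
\begin{equation}
\label{eq:update}
\argmin_{f\in\F}P_n[\hw_\beta(Y_Q-f)^2],
\end{equation}
where \(\hw_\beta\) and \(f\) are evaluated at \((S,A)\). Occupancy-weighted FQE
starts from \(\hQ^{(0)}\in\F\) and takes \(\hQ^{(k+1)}\) to be a fitted update
of \(\hQ^{(k)}\). Every iteration uses the same sample.

\section{Theoretical Guarantees}

We first bound the distance between a fitted update and its population
counterpart, uniformly over the input. The main theorem then follows from a
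scalar recursion. The conditions are those of \citet{vdlk2025} and carry the
same numbers.

\subsection{Uniform One-Step Regression Error}

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,resume=cond]
\item \label{c:bounded}
\textbf{Envelope.} The rewards and all functions in \(\F\) are bounded in
absolute value by a constant \(M\). Enlarging it if necessary, we take
\(M\ge1\).
\item \label{c:independent}
\textbf{Independence.} The observations \(O_1,\ldots,O_n\) are independent.
\item \label{c:split}
\textbf{Separate weight sample.} The data that determine \(\hw_\beta\) are
independent of \((O_1,\ldots,O_n)\).
\item \label{c:coverage}
\textbf{Coverage.} For a finite \(\kappa_{\mathrm{cov}}\ge1\), both \(w_\beta\)
and \(\hw_\beta\) lie in \([0,\kappa_{\mathrm{cov}}]\), \(\nu_b\)-almost surely.
\item \label{c:compare}
\textbf{Norm comparison.} For some \(\lambda_\F>0\) and all \(f,g\in\F\),
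\(\E_{\nu_b}[\hw_\beta(f-g)^2]\ge\lambda_\F\|f-g\|^2\).
\end{enumerate}

The critical radius, statistical error, and weight error are
\begin{gather*}
\delta_n:=\inf\{\delta>0:\J(\delta,\F)\le\sqrt n\,\delta^2\}
\vee\sqrt{\frac{\log(en)}n},
\\
\estat(m,\tau):=\sqrt{\kappa_{\mathrm{cov}}}
\left(\delta_n+\sqrt{\frac{\log(em/\tau)}n}\right),
\qquad
\varepsilon_w:=
\left\{\E_{\nu_b}\frac{(\hw_\beta-w_\beta)^2}{w_\beta}\right\}^{1/2}.
\end{gather*}
As in \citet[Appendices~A and~C]{vdlk2025}, \(\varepsilon_w\) equals
\(\|\hw_\beta/w_\beta-1\|\) if \(\hw_\beta\) vanishes almost surely where
\(w_\beta\) does, and is infinite otherwise. A bound containing an infinite
\(\delta_n\) or \(\varepsilon_w\) is vacuous.

\begin{lemma}[Uniform one-step error]
\label{lem:step}
Assume Conditions~\ref{c:discount}--\ref{c:compare}, and let \(\tau\in(0,1)\).
With probability at least \(1-\tau\), every \(Q\in\F\) and every fitted update
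\(f\) of \(Q\) satisfy
\[
\|f-\TF Q\|
\le
530M\,\frac{\estat(1,\tau)}{\sqrt{\lambda_\F}}
+\frac{4\varepsilon_w}{\lambda_\F}\|\T Q-\TF Q\|_\infty.
\]
\end{lemma}

Because one event covers every input \(Q\), the lemma applies to all the
iterates, however they depend on the sample. We have not optimized the
constants.

\subsection{Finite-Sample Guarantee}

Let \(\ebell:=\sup_{Q\in\F}\|\T Q-\TF Q\|\) be the inherent Bellman error. The
last condition relates the two norms in which
Lemmas~\ref{lem:population} and~\ref{lem:step} measure the residual. We use the
convention \(0^0=1\).

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,resume=cond]
\item \label{c:interp}
\textbf{Interpolation.} For some \(\alpha\in[0,1)\) and \(C_\infty<\infty\),
all \(Q\in\F\) satisfy
\[
\|\T Q-\TF Q\|_\infty\le C_\infty\|\T Q-\TF Q\|^\alpha.
\]
\end{enumerate}

\begin{theorem}[Finite-sample error of occupancy-weighted FQE]
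\label{thm:main}
Assume Conditions~\ref{c:discount}--\ref{c:interp}, and set
\[
\gs:=\frac{1+\gb}2,
\qquad
\eta:=\frac{C_\infty\varepsilon_w}{\lambda_\F},
\qquad
C_1:=\left\{\frac4{(1-\gs)^\alpha}\right\}^{1/(1-\alpha)}.
\]
For each \(\tau\in(0,1)\), with probability at least \(1-\tau\), simultaneously
for all \(K\ge1\),
\[
\begin{aligned}
\|\hQ^{(K)}-Q^\pi\|
&\le
\gs^K\|\hQ^{(0)}-\QF\|
+\frac{\eapp}{1-\gb}
+\frac{530M}{1-\gs}\,\frac{\estat(1,\tau)}{\sqrt{\lambda_\F}}
\\
&\quad+
\frac{C_1}{1-\gs}
\min\left\{
\eta\,\ebell^\alpha,\
\eta^{1/(1-\alpha)}+\eta\left(\frac{\eapp}{1-\gb}\right)^\alpha
\right\}.
\end{aligned}
\]
\end{theorem}

Since \(\estat(1,\tau)\le\estat(K,\tau)\), this implies Theorem~1 of
\citet{vdlk2025} with \(C(M,\alpha,\gamma,\beta)=\max\{530M,C_1\}\).

\textbf{A weaker measure of weight error.}
The quantity \(\varepsilon_w\) enters the proof through a single use of
Cauchy--Schwarz. Changing that line gives a bound that remains finite when
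\(\hw_\beta\) is positive outside the support of \(w_\beta\). The restriction
\(\lambda_\F\le1\) below can always be met by decreasing \(\lambda_\F\).

\begin{corollary}[Weight error controlled by KL divergence]
\label{cor:kl}
If \(\lambda_\F\le1\), then Lemma~\ref{lem:step} and Theorem~\ref{thm:main} also
hold with \(\varepsilon_w\) replaced by
\[
\widetilde\varepsilon_w
:=\left\{2\,\E_{\nu_b}
\frac{(\hw_\beta-w_\beta)^2}{\hw_\beta+w_\beta}\right\}^{1/2},
\]
where \(0/0:=0\). Moreover,
\(\widetilde\varepsilon_w^{\,2}\le
4\,\E_{\nu_b}[\hw_\beta\log(\hw_\beta/w_\beta)-\hw_\beta+w_\beta]\).
\end{corollary}

A generalized KL guarantee for the weights, such as that of \citet{vdlk2026},
can thus be inserted directly. This step needs no lower bound on \(w_\beta\),
although the guarantee for the weights may need one.

\section{Discussion}

In occupancy-weighted FQE, convexity of the fitted class makes the projection
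nonexpansive, so that the population iteration contracts. The proof given here
shows that convexity also does most of the statistical work. Applied to both
the empirical and the population regression, it yields an offset that can be
symmetrized as it stands. Localization is then not needed.

The argument has the same scope as the original theorem. It uses independence
to exchange observations, a separate weight sample to hold the weights fixed,
and exact minimization to obtain the empirical Pythagorean inequality. It does
not address the accuracy of any particular weight estimator.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\paragraph{Appendix roadmap.}
Appendix~\ref{app:population} proves Lemma~\ref{lem:population}.
Appendix~\ref{app:technical} proves the exponential inequality and deduces
Lemma~\ref{lem:step}. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and
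Corollary~\ref{cor:kl}. We abbreviate
\(w_\beta,\hw_\beta,\kappa_{\mathrm{cov}},\lambda_\F\) to
\(w,\hw,\kappa,\lambda\).

\section{Contraction Results}
\label{app:population}

\begin{proof}[Proof of Lemma~\ref{lem:population}]
The definition of \(d_\beta\) gives \(\beta d_\beta P_\pi\le d_\beta\). By
Jensen's inequality,
\(\|P_\pi h\|^2\le\E_{d_\beta}[P_\pi(h^2)]\le\beta^{-1}\|h\|^2\). Thus \(\T\)
and \(\TF\) are \(\gb\)-contractions of \(L^2(d_\beta)\), and Banach's theorem
gives the unique fixed point \(\QF\).

Let \(q:=\Pi Q^\pi\), so that \(\|q-Q^\pi\|=\eapp\). Since \(\Pi\) is
\(1\)-Lipschitz and selects a nearest point,
\[
\|\TF Q-q\|\le\|\T Q-Q^\pi\|,
\qquad
\|\T Q-\TF Q\|\le\|\T Q-q\|.
\]
By the triangle inequality, both norms on the left of \eqref{eq:population} are
at most \(\|\T Q-Q^\pi\|+\eapp\le\gb\|Q-Q^\pi\|+\eapp\). Taking \(Q=\QF\) gives
the last claim.
\end{proof}

\section{Technical Lemmas}
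\label{app:technical}

\subsection{Symmetric Offset Inequality}

\begin{slemma}[Symmetric offset inequality]
\label{lem:offset}
Let \(O_1,\ldots,O_n\) be independent, and let \(\cH\) be a uniformly bounded
class with \(\J(\delta,\cH)\le\sqrt n\,\delta^2\) for some \(\delta>0\). Then
\[
Z:=n\sup_{h\in\cH}\bigl\{(P_0-P_n)h-4(P_0+P_n)h^2\bigr\}
\qquad\text{satisfies}\qquad
\E e^Z\le e^{120n\delta^2}.
\]
\end{slemma}

\begin{proof}
\emph{Step 1: Symmetrization.}
Let \((O_i')\) be an independent copy of \((O_i)\), with expectation \(\E'\).
Define \(v(h)\in\mathbb R^n\) by \(v_i(h):=h(O_i')-h(O_i)\), and put
\(V:=\{v(h):h\in\cH\}\). For any function \(h\), the Euclidean norm obeys
\begin{equation}
\label{eq:vnorm}
|v(h)|^2\le2\sum_{i=1}^n\{h(O_i')^2+h(O_i)^2\}.
\end{equation}
Hence \(Z\le\E'\sup_{v\in V}\{\sum_iv_i-2|v|^2\}\). Exchanging \(O_i\) with
\(O_i'\) preserves the joint law and every \(|v(h)|\), and changes the sign of
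every \(v_i(h)\). With \(\sigma\) an independent uniform element of
\(\{-1,1\}^n\), Jensen's inequality therefore gives
\begin{equation}
\label{eq:sym}
\E e^Z\le\E\sup_{v\in V}e^{\langle\sigma,v\rangle-2|v|^2}.
\end{equation}
We now fix both samples and bound the expectation over \(\sigma\).

\medskip
\noindent\emph{Step 2: Chaining.}
Put \(D:=\sqrt n\,\delta\) and, for \(j\ge0\),
\[
m_j:=\max\Bigl\{1,\ D^{-1}\sqrt{\log N(2^{-j}\delta,\cH)}\Bigr\},
\qquad
p_j:=\frac{2^{-j-1}}{m_j},
\]
so that \(\sum_jp_j\le1\). Since \(N(\cdot,\cH)\) is nonincreasing and
\(\J(\delta,\cH)\le D\delta\), the sequence \((m_j)\) is nondecreasing,
\(m_0=1\), and
\[
\sum_{j\ge1}2^{-j}m_j\le1+\frac{2\J(\delta,\cH)}{D\delta}\le3.
\]
Cover \(\cH\) at radius \(2^{-j}\delta\) under the empirical measure of the
\(2n\) observations. By \eqref{eq:vnorm} and linearity of \(h\mapsto v(h)\),
each \(v\in V\) has an approximation \(v^j\), taken from a fixed set of at most
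\(e^{m_j^2D^2}\) vectors, with \(|v-v^j|\le2^{1-j}D\). Set \(v^{-1}:=0\) and
\(u^j:=(v^j-v^{j-1})/p_j\). Then \(v=\sum_{j\ge0}p_ju^j\), and as \(v\) varies,
\(u^j\) ranges over a set \(U_j\) of at most \(e^{2m_j^2D^2}\) vectors. Also,
\[
|u^0|^2=4|v^0|^2\le8|v|^2+32D^2,
\qquad
|u^j|\le\frac{6\cdot2^{-j}D}{p_j}=12m_jD\quad(j\ge1).
\]
Consequently,
\[
\sum_{j\ge0}p_j\Bigl(\tfrac12|u^j|^2+2m_j^2D^2\Bigr)
\le2|v|^2+9D^2+37D^2\sum_{j\ge1}2^{-j}m_j
\le2|v|^2+120D^2.
\]
This bound and convexity of the exponential give
\begin{align*}
e^{\langle\sigma,v\rangle-2|v|^2-120D^2}
&\le\exp\Bigl\{\sum_{j\ge0}p_j
\Bigl(\langle\sigma,u^j\rangle-\tfrac12|u^j|^2-2m_j^2D^2\Bigr)\Bigr\}
\\
&\le1-\sum_{j\ge0}p_j
+\sum_{j\ge0}p_j\,e^{-2m_j^2D^2}
\sum_{u\in U_j}e^{\langle\sigma,u\rangle-|u|^2/2}.
\end{align*}
The last expression does not depend on \(v\). Its mean over \(\sigma\) is at
most \(1\), because
\(\E_\sigma e^{\langle\sigma,u\rangle}=\prod_i\cosh u_i\le e^{|u|^2/2}\).
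Together with \eqref{eq:sym}, this proves the lemma.
\end{proof}

\subsection{One-Step Error of a Fitted Update}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on the data that determine \(\hw\). After a change on a
\(\nu_b\)-null set, \(0\le\hw\le\kappa\) everywhere. Define
\[
\ell_{Q,f,g}:=\hw\{(Y_Q-f)^2-(Y_Q-g)^2\},
\qquad
B:=288M^2\kappa,
\qquad
\cH:=\{\ell_{Q,f,g}/B:Q,f,g\in\F\}.
\]
For a given triple, write \(\ell:=\ell_{Q,f,g}\) and \(\Delta:=f-g\).

\medskip
\noindent\emph{Step 1: A uniform upper bound.}
On the range \(|f|,|g|\le M\), \(|Y_Q|\le2M\), the partial derivatives of
\(\ell\) in the values of \(f\), \(g\), and \(Y_Q\) are bounded by \(6M\kappa\),
\(6M\kappa\), and \(4M\kappa\). Fix a finitely supported law for \((S,A,R,S')\)
and draw \(A'\sim\pi(\cdot\mid S')\). Approximate \(f\) and \(g\) from an
\(\varepsilon\)-cover of \(\F\) under the law of \((S,A)\), and \(Q\) from one
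under the law of \((S',A')\), with all centers clipped to \([-M,M]\). By
Jensen's inequality, \(Y_Q\) changes by at most \(\varepsilon\) in \(L^2\).
Thus \(\ell\) changes by at most \(16M\kappa\varepsilon\le B\varepsilon\), and
\(N(\varepsilon,\cH)\le N(\varepsilon,\F)^3\).

The ratio \(\J(\delta,\F)/\delta\) is nonincreasing. Hence
\(\J(\delta,\F)\le\sqrt n\,\delta^2\) for all \(\delta>\delta_n\), and in the
limit for \(\delta=\delta_n\). It follows that
\[
\J(2\delta_n,\cH)\le2\sqrt3\,\J(\delta_n,\F)\le\sqrt n\,(2\delta_n)^2.
\]
Also, \(|\ell|\le6M\hw|\Delta|\), so \(4\ell^2/B\le\hw\Delta^2/2\). Apply
Lemma~\ref{lem:offset} with \(\delta=2\delta_n\), and then Markov's inequality.
With probability at least \(1-\tau\), all \(Q,f,g\in\F\) satisfy
\begin{equation}
\label{eq:upper}
(P_0-P_n)\ell\le\tfrac12(P_0+P_n)[\hw\Delta^2]+Bt,
\qquad
t:=480\delta_n^2+\frac{\log(1/\tau)}n.
\end{equation}

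\noindent\emph{Step 2: The two Pythagorean inequalities.}
Let \(f\) be a fitted update of \(Q\), and put \(g:=\TF Q\) and \(b:=\T Q-g\).
Expanding the loss difference around \(f\) and around \(g\) gives
\[
-\ell=\hw\Delta^2+2\hw\Delta(Y_Q-f),
\qquad
\ell=\hw\Delta^2-2\hw\Delta(Y_Q-g).
\]
Differentiating the objective in \eqref{eq:update} at \(f\), along the segment
toward \(g\), shows that \(P_n[\hw\Delta(Y_Q-f)]\ge0\). Conditioning on
\((S,A)\) gives \(P_0[\hw\Delta(Y_Q-g)]=P_0[\hw\Delta b]\), and
\eqref{eq:projection} gives \(P_0[w\Delta b]\le0\). Apply \(P_n\) to the first
expansion and \(P_0\) to the second, and add:
\begin{equation}
\label{eq:lower}
(P_0-P_n)\ell\ge(P_0+P_n)[\hw\Delta^2]-2P_0[(\hw-w)\Delta b].
\end{equation}

\noindent\emph{Step 3: Comparison.}
Let \(y:=\{P_0[\hw\Delta^2]/\lambda\}^{1/2}\). Condition~\ref{c:compare} gives
\(\|\Delta\|\le y\), so by Cauchy--Schwarz,
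\begin{equation}
\label{eq:cs}
P_0|(\hw-w)\Delta|\le\varepsilon_w\|\Delta\|\le\varepsilon_wy.
\end{equation}
Combining \eqref{eq:upper}--\eqref{eq:cs} and dropping
\(P_n[\hw\Delta^2]\ge0\) yields
\(\lambda y^2\le2Bt+4\varepsilon_w\|b\|_\infty y\). Therefore
\[
\|\Delta\|\le y\le
\sqrt{\frac{2Bt}\lambda}+\frac{4\varepsilon_w}\lambda\|b\|_\infty.
\]
Finally, \(\sqrt{2Bt}\le530M\estat(1,\tau)\), since \(576\cdot480<530^2\).
\end{proof}

\section{Proofs of Main Results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:step}, and put
\[
\bar\varepsilon:=\frac{\eapp}{1-\gb},
\qquad
\zeta:=530M\,\frac{\estat(1,\tau)}{\sqrt\lambda},
\qquad
x_k:=\max\bigl\{\|\hQ^{(k)}-Q^\pi\|-\bar\varepsilon,\ 0\bigr\}.
\]
At \(Q=\hQ^{(k)}\), the right side of \eqref{eq:population} is at most
\(\bar\varepsilon+\gb x_k\). This bounds both the error of the population
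update and the projection residual. Lemma~\ref{lem:step},
Condition~\ref{c:interp}, and subadditivity of \(x\mapsto x^\alpha\) give
\[
x_{k+1}\le\gb x_k+\zeta
+4\eta\min\{\ebell^\alpha,\ \bar\varepsilon^{\,\alpha}+x_k^\alpha\}.
\]
Let \(c:=1-\gs=\gs-\gb\). A weighted geometric mean of two nonnegative numbers
is at most their sum, so
\[
4\eta x_k^\alpha
=(cx_k)^\alpha\bigl(C_1\eta^{1/(1-\alpha)}\bigr)^{1-\alpha}
\le cx_k+C_1\eta^{1/(1-\alpha)}.
\]
Since \(C_1\ge4\), we obtain
\[
x_{k+1}\le\gs x_k+\zeta
+C_1\min\bigl\{\eta\,\ebell^\alpha,\
\eta^{1/(1-\alpha)}+\eta\,\bar\varepsilon^{\,\alpha}\bigr\}.
\]
Iterate this inequality and sum the geometric series. The theorem follows
because \(\|\hQ^{(K)}-Q^\pi\|\le x_K+\bar\varepsilon\) and, by the last claim of
Lemma~\ref{lem:population}, \(x_0\le\|\hQ^{(0)}-\QF\|\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
The definition of \(\varepsilon_w\) was used only in \eqref{eq:cs}. If
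\(\lambda\le1\), then \(P_0[(\hw+w)\Delta^2]\le(\lambda+1)y^2\le2y^2\), and
Cauchy--Schwarz gives \(P_0|(\hw-w)\Delta|\le\widetilde\varepsilon_wy\) in its
place. The last claim follows by integrating
\[
x\log(x/z)-x+z\ge\frac{(x-z)^2}{2(x+z)}.
\]
For \(x,z>0\), this is Taylor's theorem in \(x\) at \(z\), since the second
derivative is at least \(1/(x+z)\) between the two points. The boundary cases
follow by taking limits.
\end{proof}

\end{document}
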